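# Nearest neighbor search in the black-box model: a short proof and the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krauthgamer and Lee proved that, for fixed $0<\varepsilon<\frac25$, an $n$-point metric space $X$ supports black-box $(1+\varepsilon)$-approximate nearest neighbor search in polylogarithmic time and polynomial space exactly when its doubling dimension is $O(\log\log n)$. We give short, self-contained proofs of both directions.

The data structure is one list for each ball of $X$, and the search is a greedy walk. It needs no ring separators, net hierarchy or search tree over the points. Its analysis rests on the fact that two majorities of a set intersect. The lower bound uses a one-line formula for the hard queries, and it holds for every $\varepsilon<1$. An example shows that the characterization fails for $\varepsilon\ge1$.

## 1 Introduction

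**Nearest-neighbor search.** Let $(X,d)$ be an $n$-point metric space. In the $(1+\varepsilon)$-*approximate nearest neighbor* (ANN) problem, we preprocess $X$ and then, on receiving a query $q$, must produce $a\in X$ with $d(q,a)\le(1+\varepsilon)\,d(q,X)$. In the *black-box model*, the query may be any point consistent with the triangle inequality, and we learn about it only by asking for its distances to points of $X$. A scheme is *efficient* if it has $\mathrm{polylog}(n)$ query time and $\mathrm{poly}(n)$ size.

**Metric dimension.** Krauthgamer and Lee [KL05] showed that for $\varepsilon<\frac25$, the doubling dimension $\dim(X)$ determines whether an efficient scheme exists. The main difficulty is to make the query time independent of the *aspect ratio*, the largest distance in $X$ divided by the smallest. Their earlier algorithm [KL04] descends through the scales one at a time, and there may be $\Omega(n)$ relevant scales. In [KL05] they prove a ring-separator lemma, build a decision tree from it, and compress that tree into a directed acyclic graph of polynomial size.

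Later work gave other proofs of the upper bound. Har-Peled and Mendel [HM06] find a $2n$-approximation with a ring-separator tree, use it to enter a net-tree at a suitable level, and descend from there. Cole and Gottlieb [CG06] give a dynamic structure based on hierarchical nets. Har-Peled, Raichel and Robson [HRR25] obtain a very simple search graph from a greedy permutation, but its query bound depends on the aspect ratio. Giliberti, Har-Peled, Sauer and Vakilian [GHSV26] remove this dependence from graph-based search, with tools that include a coarse ANN structure and ancestor queries in a hierarchically well-separated tree. In fixed dimension these structures have linear or near-linear size. We do not match that. Our aim is a simple proof, and we keep the $O(n^3)$ space bound of [KL05].

**The characterization.** We prove the main theorem of [KL05] with $\frac25$ replaced by $1$. As there, asymptotic statements refer to families of metric spaces.

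**Theorem 1.1.** *Fix $0<\varepsilon<1$. An $n$-point metric space $X$ has an efficient black-box $(1+\varepsilon)$-ANN scheme if and only if $\dim(X)=O(\log\log n)$.*

In Section 2.1 we show that this statement is false for every $\varepsilon\ge1$. The threshold, which [KL05] placed between the approximation factors $\frac75$ and $3$, is therefore exactly $2$.

### 1.1 Techniques

The "only if" direction of Theorem 1.1 comes from Theorem 2.1, and the "if" direction from Theorem 3.1.

**Upper bounds.** Suppose we hold a point $x$ at distance $r$ from the query. The nearest neighbor then lies in the *candidate ball* $B(x,2r)$. We test a net of this ball and move to the best point found. If the distance to the query fails to drop tenfold, we have a 2-approximation. This much is familiar: Karger and Ruhl [KR02] search a shrinking ball around the current point, and refinement by nets is the basis of [KL04].

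We add one rule: the net of each ball must contain a *median* of that ball. Then two consecutive tenfold improvements halve the *number of points* in the candidate ball. The walk therefore takes $O(\log n)$ steps, whatever the aspect ratio. The space is polynomial because $X$ has at most $n^2$ balls.

The median is the center of a smallest ball containing a majority of the points. Filtser and Filtser [FF20] use essentially this point in spatial voting, and smallest balls of a given mass also appear in the ring-separator proofs of [KL05, HM06]. Halving a candidate set has been done with medians for binary search in graphs [EKS16], and with nets for comparison-based search under a doubling measure [KIM12]. Our nets are prefixes of Gonzalez's farthest-first order [Gon85].

**Lower bounds.** Like [KL05], we select a scale by pigeonholing and then reduce from unordered search. Their proof extracts a nearly uniform subspace and surrounds its points by disjoint balls. We ask only for a set of radius $r$ such that each ball of slightly smaller radius contains a small fraction of it. Measuring from the center of this set lets us check the triangle inequality without cases. Dropping disjointness lets us reach every $\varepsilon<1$.

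### 1.2 Preliminaries

**Metric spaces.** Throughout, $n=|X|\ge2$, logarithms are in base 2, and $B(x,r)=\{y\in X: d(x,y)\le r\}$ for $x\in X$.

**The doubling dimension.** Let $\lambda\ge2$ be the smallest integer such that each ball $B(x,r)$ is covered by $\lambda$ balls of radius $r/2$, and set $\dim(X)=\log\lambda$ (see [GKL03]). Since $X$ is finite, the open balls used in [KL05] give the same $\lambda$. We need the usual packing bound.

**Lemma 1.2.** *If $0<s\le R$ and the points of $P\subseteq B(x,R)$ are pairwise more than $s$ apart, then $|P|\le\lambda^{\lceil\log(2R/s)\rceil}$.*

*Proof.* Halving the radius $h=\lceil\log(2R/s)\rceil$ times covers $B(x,R)$ by $\lambda^h$ balls of radius at most $s/2$. None of them contains two points of $P$. □

**The black-box model.** A *probe* is an evaluation of $d(q,y)$ for some $y\in X$. A function $f:X\to(0,\infty)$ describes a legal query, via $d(q,y)=f(y)$, precisely when

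$$|f(y)-f(y')|\le d(y,y')\le f(y)+f(y')\qquad\text{for all }y,y'\in X.\tag{1}$$

The lower bound counts only probes, and it allows randomized algorithms that err with probability at most $\frac13$ on each query. The upper bound is deterministic. Probes, arithmetic and comparisons take unit time, and a point or a distance takes unit space. As in [KL05], preprocessing time is unrestricted, although ours is polynomial.

## 2 Lower bounds

**Theorem 2.1.** *For every $0<\varepsilon<1$ there is an integer $L=L(\varepsilon)$ with the following property. For every finite metric space $X$, every $(1+\varepsilon)$-ANN algorithm for $X$ makes at least $\frac19\,2^{\dim(X)/L}-1$ probes in expectation on some query.*

Set $\theta=(1+\varepsilon)/2$, so that $\varepsilon<\theta<1$. Let $L$ be the least integer with $\theta^L\le\frac14$, and put $k=\lambda^{1/L}=2^{\dim(X)/L}$. We first find a set in which to hide the nearest neighbor.

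**Lemma 2.2.** *There are $z\in X$, $r>0$ and a nonempty set $T\subseteq B(z,r)$ such that $|T\cap B(y,\theta r)|\le|T|/k$ for every $y\in X$.*

*Proof.* Take a ball, of radius $\rho>0$ say, that cannot be covered by fewer than $\lambda$ balls of radius $\rho/2$. Let $P$ be a maximal subset of it whose points are pairwise more than $\rho/2$ apart. The balls of radius $\rho/2$ around $P$ cover it, so $|P|\ge\lambda$.

Define $m(s)=\max_{y\in X}|P\cap B(y,s)|$. Then $m(\rho)\ge\lambda$ and $m(\theta^L\rho)=1$. Hence $m(r)\ge k\,m(\theta r)$ for one of the $L$ radii $r=\rho,\theta\rho,\dots,\theta^{L-1}\rho$. Choose $z$ attaining $m(r)$ and let $T=P\cap B(z,r)$. □

*Proof of Theorem 2.1.* Define a query $q_x$ for each $x\in T$, and a reference query $q_*$, by

$$d(q_x,y)=\max\bigl\{d(y,z),\ r+\min\{d(x,y),\theta r\}\bigr\},\qquad d(q_*,y)=\max\{d(y,z),\ r+\theta r\}.$$

These functions of $y$ satisfy (1). The left inequality holds because maxima and minima of 1-Lipschitz functions are 1-Lipschitz. The right one holds because each function is at least $d(y,z)$.

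We have $d(q_x,x)=r$. On the other hand, if $d(x,y)>\theta r$, then

$$d(q_x,y)=d(q_*,y)>(1+\varepsilon)r.\tag{2}$$

So such a point $y$ neither distinguishes $q_x$ from $q_*$ nor is a correct answer to $q_x$.

At the cost of one extra probe, assume that the algorithm probes the point it outputs. Let $t=\lfloor k/3\rfloor$. Fix all random choices, including those made in preprocessing, and let $Y$ consist of the first $t$ points probed on $q_*$ (all of them, if there are fewer). By Lemma 2.2, at most a $t/k\le\frac13$ fraction of the points $x\in T$ lie within distance $\theta r$ of $Y$. For every other $x$, (2) shows that the runs on $q_x$ and $q_*$ agree through the first $t$ probes, and that none of these probes is a correct answer to $q_x$.

Now restore the randomness and choose $x\in T$ uniformly. The algorithm answers $q_x$ correctly within $t$ probes with probability at most $\frac13$. Since it is correct with probability at least $\frac23$, it makes at least $t+1>k/3$ probes with probability at least $\frac13$. Its expected number of probes is thus at least $k/9$ for some $x$. Subtracting the extra probe gives the theorem. □

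If $X$ has an efficient scheme, it follows that $2^{\dim(X)/L}\le\mathrm{polylog}(n)$, that is, $\dim(X)=O(\log\log n)$. This proves the "only if" direction of Theorem 1.1.

### 2.1 At and above the threshold

The following example is not needed for Theorem 1.1, but shows that its range of $\varepsilon$ cannot be enlarged. It adapts the bit-by-bit decoding of [KL05, Lemma 2.5], where the factor is 3.

**Lemma 2.3.** *For every $m\ge2$ there is a metric space $X$ with $n=2^m+2m$ points and $\dim(X)\ge m-1$ that has a 2-ANN scheme with $O(\log n)$ query time and $O(n)$ space.*

*Proof.* The points are the strings $a\in\{0,1\}^m$ and the pairs $(j,b)\in\{1,\dots,m\}\times\{0,1\}$. Join each string $a$ to the pairs $(j,a_j)$, and take the shortest-path metric of this connected bipartite graph. A unit ball around a pair contains $2^{m-1}$ strings, and balls of radius $\frac12$ are singletons. Hence $\dim(X)\ge m-1$.

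Given $q$, probe all $2m$ pairs. For each $j$, let $(j,b_j)$ be the closer of $(j,0)$ and $(j,1)$. Probe the string $b_1\cdots b_m$, and output the closest point probed.

If some pair is a nearest neighbor, the answer is exact. Otherwise let the string $a$ be a nearest neighbor, and put $s=d(q,a)$. If $s\ge1$, the pair $(1,a_1)$ is within $s+1\le2s$ of $q$. If $s<1$, then since $d(a,(j,1-a_j))\ge3$,

$$d(q,(j,a_j))\le1+s<3-s\le d(q,(j,1-a_j))\qquad\text{for all }j.$$

In this case the string probed is $a$ itself. □

## 3 Efficient algorithms

**Theorem 3.1.** *Every $n$-point metric space $X$ has a data structure of size $O(n^3)$ which, given a query $q$ and any $0<\varepsilon\le1$, returns a $(1+\varepsilon)$-ANN in time $2^{O(\dim(X))}\log n+(2/\varepsilon)^{O(\dim(X))}$.*

Section 3.1 proves this with an additional $O(\log^2n)$ term in the time, which already suffices for Theorem 1.1. Section 3.2 removes that term.

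### 3.1 The median walk

**Lemma 3.2 (Medians).** *Every nonempty $S\subseteq X$ contains a point $c$, called a median of $S$, such that $d(y,c)\le2R$ whenever $y\in S$ and $|B(y,R)\cap S|>|S|/2$.*

*Proof.* Among the balls centered in $S$ that contain more than half of $S$, let $B(c,R_0)$ have the least radius. Any other such ball $B(y,R)$ intersects it, so $d(y,c)\le R+R_0\le2R$. □

**The data structure.** For each of the at most $n^2$ distinct balls $S$ of $X$, list the points of $S$ in farthest-first order, *starting from a median*. That is, $p_1$ is a median of $S$, and $p_{j+1}$ is a point of $S$ attaining

$$\rho_j=\max_{y\in S}\,d(y,\{p_1,\dots,p_j\}).$$

Store the list together with the numbers $\rho_1\ge\dots\ge\rho_{|S|}=0$. For each $x\in X$, also store the sorted distances from $x$, with pointers to the corresponding balls. The list of any $B(x,R)$ can then be found by binary search. The total size is $O(n^3)$.

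**Scanning a ball.** Fix a query $q$, and write $r(x)=d(q,x)$ and $r^*=d(q,X)$. If a probe ever returns $0$ we output that point, so assume this never happens.

The *candidate ball* of a probed point $x$ is $S(x)=B(x,R(x))$, where $R(x)$ is any radius with

$$2r(x)\le R(x)\le4r(x).$$

For now one may take $R(x)=2r(x)$; the slack is used only in Section 3.2. For $0<\delta\le1$, the procedure $\mathrm{Scan}(x,\delta)$ probes the list $p_1,p_2,\dots$ of $S(x)$, stopping after the first $p_j$ with $\rho_j\le\delta\,r(x)$. It returns the point closest to $q$ among $p_1,\dots,p_j$. In particular, it always probes the median $p_1$.

**Lemma 3.3.** *$\mathrm{Scan}(x,\delta)$ makes at most $\lambda^{\lceil\log(8/\delta)\rceil}$ probes, and returns a point $y$ with $r(y)\le r^*+\delta\,r(x)$.*

*Proof.* If the scan stops at $j>1$, the points $p_1,\dots,p_j$ are pairwise at least $\rho_{j-1}>\delta\,r(x)$ apart. They lie in $B(x,4r(x))$, so Lemma 1.2 bounds their number. A nearest neighbor $a$ of $q$ belongs to $S(x)$, because $d(x,a)\le r(x)+r^*\le2r(x)$. Hence some probed point is within $\rho_j\le\delta\,r(x)$ of $a$. □

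**The $(1+\varepsilon)$-ANN algorithm.**

1. Probe an arbitrary point $x_0$.
2. For $i=0,1,2,\dots$, let $x_{i+1}=\mathrm{Scan}(x_i,\frac1{20})$. Stop at the first index $i=t$ for which $r(x_{t+1})\ge r(x_t)/10$.
3. Output $\mathrm{Scan}(x_{t+1},\varepsilon/2)$.

The next lemma is the only place where medians are used.

**Lemma 3.4 (Halving).** *If $r(x_{i+1})<r(x_i)/10$ and $r(x_{i+2})<r(x_{i+1})/10$, then $|S(x_{i+2})|\le|S(x_i)|/2$.*

*Proof.* Put $y=x_{i+2}$. Every point of $S(y)$ is within $4r(y)+r(y)+r(x_i)\le2r(x_i)$ of $x_i$, so $y\in S(y)\subseteq S(x_i)$. Suppose that $|S(y)|>|S(x_i)|/2$. By Lemma 3.2, the stored median $c$ of $S(x_i)$ satisfies

$$r(c)\le r(y)+2R(y)\le9\,r(y)<r(x_{i+1}).$$

This is impossible, since $x_{i+1}$ was the closest point in a scan that probed $c$. □

**Proposition 3.5.** *The algorithm stops with $t\le2\log n+1$ and outputs a $(1+\varepsilon)$-ANN.*

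*Proof.* If the first $2j$ iterations of Step 2 do not stop the walk, Lemma 3.4 gives $1\le|S(x_{2j})|\le n/2^j$. So the walk stops, and $\lfloor t/2\rfloor\le\log n$.

By Lemma 3.3 and the stopping rule,

$$r(x_{t+1})\le r^*+r(x_t)/20\le r^*+r(x_{t+1})/2,$$

so $r(x_{t+1})\le2r^*$. By Lemma 3.3 again, the output is within $r^*+\frac\varepsilon2\cdot2r^*=(1+\varepsilon)r^*$ of $q$. □

Step 2 performs $O(\log n)$ scans of at most $\lambda^8$ points each. Step 3 scans at most $\lambda^{\lceil\log(16/\varepsilon)\rceil}$ points. With one binary search per scan, the query time is

$$O\bigl(\lambda^8\log n+\lambda^{\lceil\log(16/\varepsilon)\rceil}+\log^2n\bigr).\tag{3}$$

For fixed $\varepsilon$ and $\dim(X)=O(\log\log n)$ this is $\mathrm{polylog}(n)$, which completes the proof of Theorem 1.1.

### 3.2 Faster access to the lists

To remove the last term of (3), we use the same two operations as [KL05, Section 3.2]. One is rounding to a power of 2 in unit time, with the exponent held in a machine word. The other is hashing: any $N$ word-sized keys can be stored in $O(N)$ space with $O(1)$ worst-case lookup time [FKS84]. Omitting the scales at which a ball does not change is also an idea from [KL05].

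*Proof of Theorem 3.1.* Let $R(x)$ be the power of 2 in $[2r(x),4r(x))$. Build a hash table of all pairs $(x,R)$ such that $R$ is a power of 2 and $R/8<d(x,y)\le R$ for some $y\in X$. Each entry points to the list of $B(x,R)$. An ordered pair of distinct points contributes three keys, so the table has size $O(n^2)$. A scan looks up $(x,R(x))$ and resorts to binary search only if the key is absent.

If the key is absent, every point of $S(x)$ is within $R(x)/8<r(x)/2$ of $x$, and hence farther than $r(x)/2$ from $q$. Such a scan ends Step 2. Counting Step 3, a query therefore performs at most two binary searches, and the term $\log^2n$ in (3) becomes $\log n$. □

## References

[CG06] R. Cole and L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. In *38th ACM Symposium on Theory of Computing*, 2006.

[EKS16] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. Deterministic and probabilistic binary search in graphs. In *48th ACM Symposium on Theory of Computing*, 2016.

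[FF20] A. Filtser and O. Filtser. Plurality in spatial voting games with constant $\beta$. arXiv:2005.04799, 2020.

[FKS84] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 31(3):538–544, 1984.

[GHSV26] J. Giliberti, S. Har-Peled, J. Sauer, and A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.

[GKL03] A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *44th IEEE Symposium on Foundations of Computer Science*, 2003.

[Gon85] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[HM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.

[HRR25] S. Har-Peled, B. Raichel, and E. W. Robson. The road to the closest point is paved by good neighbors. arXiv:2509.23966, 2025.

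[KIM12] A. Karbasi, S. Ioannidis, and L. Massoulié. Comparison-based learning with rank nets. arXiv:1206.4674, 2012.

[KL04] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[KL05] R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoret. Comput. Sci.*, 348:262–276, 2005.

[KR02] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *34th ACM Symposium on Theory of Computing*, 2002.
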